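# Hypothesis Selection with Static Queries: No Near-Linear Allocation Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis selection when all statistical queries must be fixed in advance. The goal is to find, among $k$ known distributions, one that is nearly closest to an unknown distribution. Kamath, Pour, Regehr and Woodruff obtained a constant approximation factor with $\tilde O(k^{3/2})$ such queries, and left open whether $\tilde O(k)$ suffice. We prove that they do not: for every constant factor, $k\cdot 2^{\Omega(\sqrt{\log k})}$ queries are necessary. The bound covers arbitrary bounded queries, randomized algorithms, and tolerances as small as any fixed power of $\alpha/\log k$, where $\alpha$ is the additive error. At constant tolerance, it holds even if the hypotheses are far apart and the unknown distribution is one of them. In particular, Scheffé graphs need not have dominating sets of near-linear size. In the language of robust best-arm identification, we treat misspecification as an adversarial action, and choose these actions so that many pairwise differences become almost orthogonal.

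## 1 Introduction

In many estimation tasks, a learner holds a list of candidate models and must choose one that fits the data almost as well as the best. This is the *hypothesis selection* problem [6, 18]. When the data are sensitive, the learner often sees only noisy averages of functions of its choice. Each function is answered by a separate group of users, so the number of functions governs the cost.

A number of queries linear in the number $k$ of hypotheses is enough if later queries may depend on earlier answers [15]. However, repeated interaction with users is expensive, and one would like to announce all queries at once. Such a *static* allocation must be ready to distinguish each of the $\binom k2$ pairs. It can be small only if single queries serve many pairs. Whether this sharing always brings the count down to $\tilde O(k)=k\,\mathrm{polylog}(k)$ has remained open [10].

We answer this question negatively. The problem resembles robust best-arm identification in linear bandits [17], whose terminology we borrow. There, a static allocation needs one witness against each competing arm, and its cost is determined by the differences between arms *after adversarial actions have been subtracted*. We regard hypotheses as arms and misspecification as the adversarial action. The unperturbed differences span fewer than $k$ dimensions. We show that small actions can nevertheless make $k\cdot2^{\Omega(\sqrt{\log k})}$ of them almost orthogonal, so that a query can be a witness for only a few.

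**Related Work.** Gopi et al. [8] initiated the study of hypothesis selection under local differential privacy. When the unknown distribution is one of $k$ hypotheses at pairwise distance at least $\alpha$, their method uses $k$ static queries with tolerance of order $\alpha^2/\log k$. They asked how the number of queries, the tolerance and the number of rounds are related in the statistical query model [11]. Pour et al. [15] solve the general problem with $O(k)$ queries in $O(\log\log k)$ rounds. Recent work gives optimal algorithms with direct access to samples [9], and locally private learners for structured densities [1]. Our setting has arbitrary hypotheses and one round of queries.

The closest work is that of Kamath et al. [10], who obtain approximation factor $13$ with $\tilde O(k^{3/2})$ static queries. These queries form a dominating set in an object they call the Scheffé graph. They note that a bound of $\tilde O(k)$ would give a near-optimal non-interactive private protocol, and report weak empirical evidence for such a bound. They also prove two barriers. One concerns abstract digraphs that share a local property with Scheffé graphs, and the other refutes a flattening conjecture from [8]. Neither excludes a near-linear set of queries. In contrast, our lower bounds concern actual distributions and all choices of queries.

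Our construction draws on several earlier ideas. Homology covers were used in [2, 14] to embed graphs of large girth into Hilbert space and $\ell_1$. Those covers are exponentially larger than their base graphs, which is too large for our purpose. We compress them with low-degree polynomials, in the spirit of the short code [3] and of the low-rank quadratic encodings in [12]. The analysis adapts the flat extension argument for moment matrices [5] and the Frobenius argument behind rank-metric codes [7]. The passage from near-orthogonality to query lower bounds is standard [4, 16].

**Main contributions.** Section 2 states two lower bounds of order $k\cdot 2^{c\sqrt{\log k}}$. Theorem 1 applies to well-separated hypotheses without misspecification, at any constant tolerance. Theorem 2 applies to every constant approximation factor, at far smaller tolerances. Corollary 1 settles the question on query sets and Scheffé graphs from [10]. Section 3 describes the hard instances. They rest on a graph of large degree whose short distances are matrix ranks (Proposition 1). Complete proofs are in the appendices.

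## 2 Problem Statement

Let $\Omega$ be a finite set. We identify distributions with their densities relative to the uniform measure, and write $\langle f,g\rangle=\mathbb E[fg]$ and $\|g\|_1=\mathbb E|g|$ under that measure. Logarithms have base two.

The learner knows a list $\mathcal Q$ of $k$ distributions, while the distribution $p$ is unknown. A *query* is a function $f:\Omega\to[-1,1]$. An oracle with *tolerance* $\tau$ answers it with any number within $\tau$ of $\langle f,p\rangle$. A *static algorithm* chooses at most $m$ queries, possibly at random, before seeing any answer. It then returns some $\hat q\in\mathcal Q$.

The algorithm has *factor* $C$ and *additive error* $\alpha$ if, for every $p$ and every valid oracle, with probability at least $2/3$,

$$
\|\hat q-p\|_1\le C\min_{q\in\mathcal Q}\|q-p\|_1+\alpha. \tag{1}
$$

The following quantity measures the cost of providing a witness for every pair.

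**Definition 1 (Static query complexity).** For $\phi\in(0,1]$, let $m_\phi(\mathcal Q)$ be the smallest size of a set $\mathcal F$ of queries such that

$$
\min_{q\ne q'\in\mathcal Q}\ \max_{f\in\mathcal F}\ \frac{|\langle f,q-q'\rangle|}{\|q-q'\|_1}\ge\phi. \tag{2}
$$

By [10, Theorem 8], such a set gives factor $1+2/\phi$ and additive error $2\tau/\phi$. A dominating set of the $\phi$-Scheffé graph yields a set satisfying (2) whose queries have the form $\operatorname{sign}(q-q')$.

### 2.1 Lower Bounds

We begin with the case in which $p$ belongs to $\mathcal Q$.

**Theorem 1 (Realizable lower bound).** *For every $\tau\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $k$. There is a list $\mathcal Q$ of $k$ distributions, with pairwise $\ell_1$ distances at least $1$, for which every static algorithm with tolerance $\tau$ that identifies each $p\in\mathcal Q$ with probability at least $2/3$ has*

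$$
m\ge k\cdot2^{c\sqrt{\log k}}.
$$

**Corollary 1.** *For every $\phi\in(0,1]$ there are $c>0$ and lists $\mathcal Q$ of arbitrarily large size $k$ with $m_\phi(\mathcal Q)\ge k\cdot2^{c\sqrt{\log k}}$. The domination number of their $\phi$-Scheffé graphs obeys the same bound.*

Indeed, apply Theorem 1 with $\tau=\phi/3$. If $\mathcal F$ satisfies (2), then only the true hypothesis is within $\tau$ of all the answers.

The tolerance in Theorem 1 cannot be lowered to a small multiple of $1/\log k$, because $k$ queries then suffice [8]. With misspecification, this extra precision no longer helps.

**Theorem 2 (Robust lower bound).** *For every $C\ge1$ and every integer $\beta\ge1$ there is $c>0$ such that the following holds for infinitely many $k$. There are a list $\mathcal Q$ of $k$ distributions and a number $\alpha\ge(\log k)^{-1/c}$ for which every static algorithm with factor $C$, additive error $\alpha$ and tolerance $(\alpha/\log k)^\beta$ has*

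$$
m\ge k\cdot2^{c\sqrt{\log k}}.
$$

Thus no static algorithm with a constant factor can combine $k\cdot\mathrm{poly}(\log k,1/\alpha)$ queries with tolerance $1/\mathrm{poly}(\log k,1/\alpha)$.

Both proofs place the hypotheses at the vertices of a regular graph of degree $2^{\Omega(\sqrt{\log k})}$, and show that a query distinguishes the endpoints of few edges. Three kinds of sharing must be prevented.

First, differences sum to zero around a cycle, so a query that detects one edge of a short cycle also detects another. We therefore use a graph of large girth. Second, one query might separate a vertex from all its neighbors. We prevent this by making each hypothesis close to the average of its neighbors. Third, distant edges might have nearly parallel differences. Excluding this while keeping the number of vertices small is the main step.

## 3 Hard Instances

### 3.1 A Graph Whose Distances Are Ranks

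**Proposition 1.** *For every integer $\rho\ge1$ there is $L$ such that, for every integer $r\ge1$, there is a connected $2^r$-regular bipartite graph $G$ with at most $2^{Lr^2}$ vertices and girth at least $2\rho+8$. For some $\ell$, its vertices carry matrices $B_v\in\mathbb F_2^{\ell\times\ell}$ and its edges carry vectors $a_e\in\mathbb F_2^\ell$ such that:*

1. *$B_v+B_w=a_ea_e^\top$ for every edge $e=vw$;*
2. *the vectors $a_e$ along any path of length at most $2\rho+4$ are linearly independent;*
3. *$\operatorname{rank}(B_v+B_w)\ge\min\{\operatorname{dist}(v,w),\rho+1\}$ for all vertices $v,w$.*

Property 3 says that the rank-one increments along a long walk never cancel to a matrix of small rank, unless the endpoints are close. We prove the proposition in Appendix A.

We let $k$ be the number of vertices of $G$, and $E$ its edge set. Then $k>2^r$ and

$$
|E|=\tfrac12k\,2^r\ge\tfrac12k\,2^{\sqrt{(\log k)/L}}. \tag{3}
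$$

### 3.2 The Hypotheses

Fix an integer $h$ and a field $\mathbb F$ whose order $n$ is a power of two. Let $\Omega$ consist of all triples $(X,A,A')$ with $X\in\mathbb F^{h\times h}$ and $A,A'\in\mathbb F^{h\times\ell}$. Each vertex defines a matrix-valued function on $\Omega$,

$$
M_v=X+AB_vA'^\top .
$$

Consider the random walk on $\mathbb F^{h\times h}$ whose steps are $\xi\zeta^\top$, with $\xi,\zeta$ independent and uniform in $\mathbb F^h$. Let $P$ be its transition operator, which is symmetric. Let $W_t$ be the walk started at zero, and let $\mu_t$ be the density of $W_t$. Then $P\mu_t=\mu_{t+1}$ and $0\le\mu_t\le n^{h^2}$.

The characters of $\mathbb F^{h\times h}$ are $\chi_\Lambda(M)=(-1)^{\operatorname{Tr}\sum_{i,j}\Lambda_{ij}M_{ij}}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$.

**Lemma 1.** *Under the uniform measure on $\Omega$, the following hold.*

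*(a) Along any path of length at most $2\rho+4$, the increments of $M_v$ are independent steps of the walk. Each $M_v$ is uniform and independent of $(A,A')$, and hence of these increments.*

*(b) For any vertices $v_i$ and matrices $\Lambda_i$,*

$$
\mathbb E\prod_i\chi_{\Lambda_i}(M_{v_i})=\mathbf 1\Big\{\sum_i\Lambda_i=0\Big\}\;n^{-\operatorname{rank}\left(\sum_i\Lambda_i\otimes B_{v_i}\right)}.
$$

For Theorem 1 we take $n=2$ and, for a large constant $T$, set

$$
q_v=g_+(M_v),\qquad g_+=\frac1T\sum_{t=0}^{T-1}\mu_t. \tag{4}
$$

A step of the walk typically raises the rank, so adjacent hypotheses are far apart. On the other hand, $\|g_+-Pg_+\|_1\le2/T$, so the differences around a vertex almost cancel. Appendix C shows that each query detects only a constant number of edges.

### 3.3 The Adversarial Actions

To reach smaller tolerances, we make the cancellation exact. Let $h$ be even, let $n\ge16$, and put $\theta=n^{-h^2-2h}$. We enlarge the domain by a sign $\sigma\in\{\pm1\}$ and set

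$$
q_v=1\pm\sigma\theta\,g_-(M_v),\qquad g_-=\sum_{t=0}^{h-1}(-1)^t\mu_t. \tag{5}
$$

The plus sign is used on the left side of $G$, and the minus sign on the right. For an edge $e=vw$ with $v$ on the left, define the adversarial action and the perturbed difference

$$
y_e=\sigma\theta\,\mathbf 1\{M_v=M_w\}\,\frac{(\mu_0-\mu_h)(M_v)}{\mathbb P(\xi\zeta^\top=0)},\qquad z_e=(q_v-y_e)-q_w. \tag{6}
$$

Since $g_-+Pg_-=\mu_0-\mu_h$, this action removes the conditional mean of $q_v-q_w$ at both endpoints simultaneously.

**Proposition 2.** *The functions $q_v$ in (5) are densities. For every edge $e=vw$ with $v$ on the left, $q_v-y_e$ is a density, and*

$$
\|q_v-q_w\|_1\ge h\theta,\qquad \|y_e\|_1\le2\theta,\qquad \|z_e\|_\infty\le1.
$$

*For distinct edges $e,e'$, we have $|\langle z_e,z_{e'}\rangle|\le n^{2h^2+2h-\rho}$.*

The two parameters have separate roles. A large $h$ defeats the approximation factor, and a large $\rho$ defeats the tolerance. Proposition 2 and Theorem 2 are proved in Appendix D.

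## 4 Conclusions

We showed that static hypothesis selection needs $k\cdot2^{\Omega(\sqrt{\log k})}$ statistical queries for every constant approximation factor. This rules out near-linear query sets, whether or not they come from the Scheffé graph.

Two questions remain. We have not determined whether the worst-case value of $m_\phi$, for small fixed $\phi$, is $k^{1+o(1)}$ or polynomially larger than $k$. Also, our bounds count queries, and do not settle the sample complexity of general non-interactive locally private protocols. Such a protocol may combine many signals that each lie far below the tolerances considered here.

## A Proof of Proposition 1

We use one published result.

**Fact (Lazebnik and Ustimenko [13]).** *For every odd $s\ge3$ there is a system of quadratic equations with integer coefficients in $2s$ variables with the following property. Over any finite field $K$, its solutions in $K^s\times K^s$ are the edges of a $|K|$-regular bipartite graph $D(s,K)$ on two copies of $K^s$, with girth at least $s+5$.*

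Let $K=\mathbb F_{2^r}$, and fix the following constants, which depend only on $\rho$:

$$
s=2\rho+3,\qquad N=2s,\qquad R=2\rho,\qquad b=NR2^R,\qquad d=3^{\rho+1}b+1.
$$

An edge $e$ of $D(s,K)$ is a point of $K^N$. List the monomials $e^\lambda$ for $\lambda\in\{0,\dots,d-1\}^N$, and write each in a fixed $\mathbb F_2$-basis of $K$. This gives a vector $a_e\in\mathbb F_2^\ell$, where $\ell=rd^N$.

For a set $\gamma$ of edges, let $\partial\gamma$ be its set of odd-degree vertices. For a polynomial $f$, define

$$
B_\gamma=\sum_{e\in\gamma}a_ea_e^\top,\qquad S_\gamma(f)=\sum_{e\in\gamma}f(e).
$$

Let $u_{\lambda,0}\in K^\ell$ contain the basis elements in block $\lambda$, and zeros elsewhere. Let $u_{\lambda,j}$ be its entrywise $2^j$-th power. Then $u_{\lambda,j}^\top a_e=e^{2^j\lambda}$, and therefore

$$
u_{\lambda,0}^\top B_\gamma\,u_{\eta,j}=S_\gamma\big(x^{\lambda+2^j\eta}\big)\qquad\text{for }\lambda,\eta\in\{0,\dots,d-1\}^N. \tag{7}
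$$

The rank of $B_\gamma$ is the same over $K$ as over $\mathbb F_2$.

### A.1 Small Rank Gives Few Points

**Lemma 2.** *Suppose that $\operatorname{rank}B_\gamma\le\rho$. There are a finite extension $K'$ of $K$ and a set $Z$ of at most $\operatorname{rank}B_\gamma$ edges of $D(s,K')$ such that $S_\gamma(f)=S_Z(f)$ for all polynomials of total degree at most $b$. The set $Z$ is invariant under $\operatorname{Gal}(K'/K)$.*

*Proof.* Write $S=S_\gamma$, and let $\mathcal P_\kappa$ be the space of polynomials over $K$ of total degree at most $\kappa$. By (7), the form $(f,g)\mapsto S(fg)$ has rank at most $\operatorname{rank}B_\gamma$ on $\mathcal P_\kappa$ whenever $\kappa<d$. This rank is nondecreasing in $\kappa$. Among the $\rho+2$ degrees $b,3b,\dots,3^{\rho+1}b$, two consecutive ones, $\kappa$ and $3\kappa$, therefore give the same rank.

Let $I$ be the radical of the form on $\mathcal P_{3\kappa}$, and put $\mathcal A=\mathcal P_{3\kappa}/I$. Equality of the ranks implies that $\mathcal P_\kappa$ maps onto $\mathcal A$. Hence $f\in\mathcal P_{3\kappa}$ lies in $I$ as soon as $S(fg)=0$ for all $g\in\mathcal P_\kappa$. In particular,

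$$
f\in I\cap\mathcal P_{2\kappa},\quad g\in\mathcal P_\kappa\quad\Longrightarrow\quad fg\in I. \tag{8}
$$

Define $[f][g]=[fg]$ for $f,g\in\mathcal P_\kappa$. By (8), this product is well defined, and both bracketings of a triple product equal $[fgg']$. Thus $\mathcal A$ is a commutative $K$-algebra. It is generated by the classes of the variables, and the resulting homomorphism $K[x]\to\mathcal A$ sends each $f\in\mathcal P_\kappa$ to $[f]$. If $\mathcal A=0$, take $Z=\emptyset$.

The functional $S$ descends to $\mathcal A$, where the form $S(fg)$ is nondegenerate. In characteristic two we also have $S(f^2)=S(f)^2$. If $f^2=0$ in $\mathcal A$, then $S(fg)^2=S(f^2g^2)=0$ for all $g$, so $f=0$. Therefore $\mathcal A$ has no nonzero nilpotents, and is a product of finite fields.

Over a common extension $K'$ of these fields, $\mathcal A\otimes K'$ is the algebra of functions on a Galois-invariant set $Z\subseteq K'^N$ of size $\dim\mathcal A$. Thus $S(f)=\sum_{z\in Z}c_zf(z)$, and nondegeneracy gives $c_z\ne0$.

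The identity $S(f^2)=S(f)^2$ extends to $\mathcal A\otimes K'$, because both sides are additive in $f$ and scale by the square of a scalar. Applying it to the indicator of $z$ gives $c_z=c_z^2$, so $c_z=1$.

Finally, each defining equation of $D(s,K)$ vanishes on $\gamma$. It therefore lies in $I$ and vanishes on $Z$. ∎

### A.2 Low Moments Determine a Matrix of Small Rank

**Lemma 3.** *If $\operatorname{rank}B_\gamma\le R$ and $S_\gamma$ vanishes on all polynomials of total degree at most $b$, then $B_\gamma=0$.*

*Proof.* We first show that $S_\gamma(x^\nu)=0$ whenever all entries of $\nu$ are smaller than $2^Rd$. Otherwise, take a counterexample $\nu$ that is minimal in the coordinatewise order. Write $\nu=\lambda+2^R\eta$, with the entries of $\lambda$ smaller than $2^R$ and those of $\eta$ smaller than $d$.

The total degree of $\nu$ exceeds $b=NR2^R$, so some entry of $\eta$ is at least $R$. Let $\delta$ be the corresponding unit vector. For $0\le i\le R$, put

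$$
\lambda_i=\lambda+i2^R\delta,\qquad \eta_i=\eta-i\delta.
$$

These vectors lie in $\{0,\dots,d-1\}^N$, since $(R+1)2^R\le d$. By (7),

$$
u_{\lambda_i,0}^\top B_\gamma\,u_{\eta_{i'},R}=S_\gamma\big(x^{\nu+(i-i')2^R\delta}\big).
$$

This is nonzero for $i=i'$, and zero for $i<i'$ by minimality. Hence $\operatorname{rank}B_\gamma\ge R+1$, a contradiction.

For $j<R$, the entries of $\lambda+2^j\eta$ are smaller than $2^Rd$ for all $\lambda,\eta\in\{0,\dots,d-1\}^N$. We conclude that

$$
u_{\lambda,0}^\top B_\gamma\,u_{\eta,j}=0\qquad\text{for all }\lambda,\eta\text{ and }0\le j<R. \tag{9}
$$

Fix $\eta$ and put $w_j=B_\gamma u_{\eta,j}$. Since $B_\gamma$ is binary, $w_{j+1}$ is the entrywise square of $w_j$. The rank bound gives some $j\le R$ for which $w_j$ lies in the span of $w_0,\dots,w_{j-1}$. That span is then closed under entrywise squaring, and contains the whole sequence. So (9) holds for every $j\ge0$.

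The vectors $u_{\eta,j}$ with $j<r$ span $K^\ell$, because the $r$ automorphisms of $K$ are linearly independent. Hence $u_{\lambda,0}^\top B_\gamma=0$. The nonzero entries of $u_{\lambda,0}$ are independent over $\mathbb F_2$, so all rows of $B_\gamma$ in block $\lambda$ vanish. This holds for every $\lambda$. ∎

### A.3 The Graph

Consider all pairs $(v,B)$, where $v$ is a vertex of $D(s,K)$ and $B\in\mathbb F_2^{\ell\times\ell}$. For every edge $e=vw$, join $(v,B)$ to $(w,B+a_ea_e^\top)$ by an edge that carries $a_e$. The vertex $(v,B)$ carries the matrix $B$. Let $G$ be one connected component.

The graph $G$ covers a component of $D(s,K)$. It is therefore bipartite and $2^r$-regular, with girth at least $s+5=2\rho+8$. It has at most $2^{1+rs+r^2d^{2N}}$ vertices, so we may take $L=1+s+d^{2N}$. Property 1 holds by construction.

A path of length at most $2\rho+4$ projects to a non-backtracking walk shorter than the girth, and hence to distinct edges of $D(s,K)$. Any function on at most $d$ points is interpolated by a polynomial of total degree less than $d$. The vectors $a_e$ along the path are therefore independent, which is property 2.

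For property 3, take vertices $(v,B)$ and $(w,B')$ of $G$ with $\operatorname{rank}(B+B')\le\rho$. Join them by a walk, and let $\gamma$ be the set of edges of $D(s,K)$ that its projection uses an odd number of times. Then $B_\gamma=B+B'$. Also, $\partial\gamma=\{v,w\}$ if $v\ne w$, and $\partial\gamma=\emptyset$ otherwise. Let $Z$ be given by Lemma 2.

We claim that $\partial Z=\partial\gamma$. At most $\rho+2$ left vertices meet $Z$ or belong to $\partial\gamma$. For each of them, choose a polynomial over $K'$ in the left coordinates, of degree at most $\rho+1\le b$, that equals one there and zero at the others. The identity $S_Z=S_\gamma$ extends linearly to such polynomials, and shows that the degrees of this vertex in $Z$ and $\gamma$ have equal parity. The same argument applies on the right.

Since $|Z|\le\rho$, the set $Z$ is a forest in $D(s,K')$. By the claim, it is a path from $v$ to $w$, and is empty if $v=w$. The Galois group preserves this path and fixes $v$, so it fixes every vertex of the path. Thus $Z$ lies in $D(s,K)$.

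The symmetric difference of $\gamma$ and $Z$ has matrix $B_\gamma+B_Z$, of rank at most $2\rho=R$. Its moments vanish up to degree $b$. Lemma 3 gives $B_Z=B_\gamma=B+B'$. The lift of $Z$ that starts at $(v,B)$ therefore ends at $(w,B')$, and its length is $|Z|\le\operatorname{rank}(B+B')$. ∎

## B Common Steps of the Lower Bounds

### B.1 Proof of Lemma 1

The increment along $e$ is $(Aa_e)(A'a_e)^\top$. The vectors $a_e$ along the path are independent over $\mathbb F_2$, and hence over $\mathbb F$. All the vectors $Aa_e$ and $A'a_e$ are therefore independent and uniform. Since $X$ is uniform, each $M_v$ is uniform and independent of $(A,A')$. This proves (a).

For (b), averaging over $X$ gives the indicator. What remains is a nontrivial character of $\mathbb F$ applied to a bilinear form in $(A,A')$ with matrix $\sum_i\Lambda_i\otimes B_{v_i}$. Averaging over $A'$ gives the indicator that $A$ lies in the left kernel of this form. That event has probability $n^{-\operatorname{rank}}$. ∎

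### B.2 From Edges to Queries

**Lemma 4.** *Suppose that each $e\in E$ is assigned two admissible input distributions $p_e,p'_e$ with no common correct output. Say that $f$ detects $e$ if $|\langle f,p_e-p'_e\rangle|>\tau$. If every query detects at most $J$ edges, then every correct static algorithm with tolerance $\tau$ has $m\ge|E|/(3J)$.*

*Proof.* Fix $e$. On input $p'_e$, answer every query exactly. On input $p_e$, answer $\langle f,p'_e\rangle$ if $f$ does not detect $e$, and answer exactly otherwise. Both oracles are valid.

Run the algorithm on both inputs with the same random bits. With probability at least $1/3$, both outputs are correct. They then differ, so some query detects $e$. Summing over $e$ gives $|E|/3\le mJ$. ∎

Below, two edges are *far* if every endpoint of one is at distance more than $\rho$ from every endpoint of the other.

## C Proof of Theorem 1

Set

$$
n=2,\qquad T=\lceil4/\tau\rceil,\qquad h=3T+4,\qquad H=2^{h^2},\qquad J_0=\lceil8H^2/\tau^2\rceil,
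$$

and choose $\rho$ with $H2^{-\rho}\le\tau^2/8$. We use the densities (4), which satisfy $0\le q_v\le H$.

**The hypotheses are separated.** Let $v\ne w$. Under $q_v$, the pair $(A,A')$ is uniform. Independently of it, $M_v$ has the law of $W_t$ for a uniform $t<T$. Moreover, $M_w=M_v+Y$, where $Y=A(B_v+B_w)A'^\top$. Property 3 gives $B_v+B_w\ne0$, so $\mathbb P(Y=0)\le2^{1-h}$.

Fix $Y\ne0$. If $\operatorname{rank}Y\ge2T$, then $\operatorname{rank}(Y+W_t)>t$. Otherwise, add the $t$ steps to $Y$ one at a time. From rank $j$, a step raises the rank unless $\xi$ is in the column space or $\zeta$ is in the row space. This exception has probability at most $2^{j+1-h}$. Summing over $j<3T$, we get $\operatorname{rank}(Y+W_t)>t$ except with probability $2^{3T+1-h}$.

Since $\operatorname{rank}W_t\le t$, the event $\{\operatorname{rank}M_v<\operatorname{rank}M_w\}$ has probability at least $3/4$ under $q_v$. By symmetry, it has probability at most $1/4$ under $q_w$. Hence $\|q_v-q_w\|_1\ge1$.

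Now fix a query $f$, and let $E_f$ be the set of edges $vw$ with $|\langle f,q_v-q_w\rangle|>\tau$.

*Claim 1: $E_f$ does not contain $J_0$ pairwise far edges.*

If $\operatorname{dist}(v,v')>\rho$, then Lemma 1(b), property 3 and Parseval's identity give

$$
0\le\langle q_v,q_{v'}\rangle-1=\sum_{\Lambda\ne0}\hat g_+(\Lambda)^2\,2^{-\operatorname{rank}(\Lambda)\operatorname{rank}(B_v+B_{v'})}\le H2^{-\rho}.
$$

Suppose that $J_0$ pairwise far edges of $E_f$ exist. Orient their differences $\Delta_i$ so that $\langle f,\Delta_i\rangle>\tau$, and let $\bar\Delta$ be their average. We have $|\Delta_i|\le H$, and $|\langle\Delta_i,\Delta_{i'}\rangle|\le2H2^{-\rho}$ for $i\ne i'$. Thus

$$
\tau^2<\|\bar\Delta\|_2^2\le H^2/J_0+2H2^{-\rho}<\tau^2,
$$

a contradiction.

*Claim 2: Let $0\le j\le\rho+1$. There are no $J_0$ paths of length $j+1$ from a vertex $w$, with distinct first edges, whose last edges $v_iv_i'$ lie in $E_f$ and give the same sign to $\langle f,q_{v_i}-q_{v_i'}\rangle$. Here $v_i'$ is the final vertex of the $i$-th path.*

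Any two such paths form a path of length at most $2\rho+4$. By Lemma 1(a), the differences $\Delta_i=q_{v_i}-q_{v_i'}$ are pairwise independent given $M_w$. Their common conditional mean is $\big(P^j(g_+-Pg_+)\big)(M_w)$. Its $\ell_1$ norm is at most $2/T$, because $g_+-Pg_+=(\mu_0-\mu_T)/T$. Their average would therefore satisfy

$$
\tau<\|\bar\Delta\|_1\le2/T+H/\sqrt{J_0}<\tau,
$$

a contradiction.

**Counting the detected edges.** Take a maximal family of pairwise far edges in $E_f$. By Claim 1, it has fewer than $J_0$ members. Hence $E_f$ is covered by fewer than $J_0$ balls of radius $\rho+2$. By the girth bound, each ball is a tree, which we root at its center.

Within one ball, orient edges away from the root. Group the edges of $E_f$ by their depth and by the sign of the difference under $f$. There are at most $2(\rho+2)$ groups. For a fixed group, consider the union of the paths from the root through its edges. By Claim 2, every vertex has fewer than $J_0$ children in this subtree. The group thus has at most $J_0^{\rho+2}$ edges. Consequently,

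$$
|E_f|\le J:=2(\rho+2)J_0^{\rho+3},
$$

and $J$ depends only on $\tau$.

Apply Lemma 4 with the two endpoint hypotheses of each edge. By (3),

$$
m\ge\frac{k\,2^{\sqrt{(\log k)/L}}}{6J}.
$$

Letting $r$ grow proves the theorem. ∎

## D Proof of Theorem 2

### D.1 Proof of Proposition 2

Put $\pi_0=\mathbb P(\xi\zeta^\top=0)\ge n^{-h}$, and define the symmetric function

$$
U(M,M')=\theta\left(g_-(M)+g_-(M')-\mathbf 1\{M=M'\}\frac{(\mu_0-\mu_h)(M)}{\pi_0}\right).
$$

Then $z_e=\sigma U(M_v,M_w)$.

**Norms.** We have $\theta|g_-|\le hn^{-2h}$ and $\theta|\mu_0-\mu_h|/\pi_0\le n^{-h}$. Since $2hn^{-2h}+n^{-h}\le1$, we get $|U|\le1$, and all $q_v$ and $q_v-y_e$ are nonnegative. Averaging over $\sigma$ shows that they have mean one. By Lemma 1(a),

$$
\|y_e\|_1=\theta\|\mu_0-\mu_h\|_1\le2\theta.
$$

To bound the distance between the endpoints from below, let $\psi(M,M')=(-1)^{\min\{\operatorname{rank}M,\operatorname{rank}M'\}}$. The pair $(M_v,M_w)$ is exchangeable, so

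$$
\|q_v-q_w\|_1\ge2\theta\,\mathbb E\big[g_-(M_v)\psi(M_v,M_w)\big]=2\theta\sum_{t=0}^{h-1}(-1)^t\,\mathbb E\,\psi(W_t,W_{t+1}).
$$

A list of $h$ uniform vectors in $\mathbb F^h$ is dependent with probability at most $1/(n-1)$. So, with probability at least $1-2/(n-1)$, we have $\operatorname{rank}W_t=t$ for all $t\le h$. Each summand is therefore at least $1-4/(n-1)\ge1/2$. This gives $\|q_v-q_w\|_1\ge h\theta$.

**Edges that are not far.** Since $h$ is even, $g_-+Pg_-=\mu_0-\mu_h$. Hence, for every fixed $M$,

$$
\mathbb E\,U(M,M+\xi\zeta^\top)=0. \tag{10}
$$

Distinct edges $e,e'$ that are not far are the first and last edges of a path of length at most $\rho+2$. Condition on the matrices at all vertices of this path except the last. By Lemma 1(a) and (10), we obtain $\langle z_e,z_{e'}\rangle=0$.

**Far edges.** Expand

$$
U(M,M')=\sum_{\Lambda_1,\Lambda_2}\hat U(\Lambda_1,\Lambda_2)\chi_{\Lambda_1}(M)\chi_{\Lambda_2}(M').
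$$

Since $|U|\le1$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum|\hat U|\le n^{h^2}$.

Both $g_-$ and $\mu_0-\mu_h$ have mean zero. For every fixed $Y$, the average of $U(M,M+Y)$ over uniform $M$ is therefore zero. It follows that $\hat U(\Lambda_1,\Lambda_2)=0$ whenever $\Lambda_1+\Lambda_2=0$.

Let $e=vw$ and $e'=v'w'$ be far. Expand $\langle z_e,z_{e'}\rangle$ using characters $\Lambda_1,\dots,\Lambda_4$ at $v,w,v',w'$. By the preceding paragraph and Lemma 1(b), a term can contribute only if $\Lambda:=\Lambda_1+\Lambda_2=\Lambda_3+\Lambda_4$ is nonzero. By property 1, the matrix in Lemma 1(b) is then

$$
\Lambda\otimes(B_v+B_{v'})+\Lambda_2\otimes a_ea_e^\top+\Lambda_4\otimes a_{e'}a_{e'}^\top .
$$

The first summand has rank greater than $\rho$ by property 3, and each of the others has rank at most $h$. Summing over the characters gives

$$
|\langle z_e,z_{e'}\rangle|\le n^{2h^2}\,n^{-(\rho-2h)}.\qquad∎
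$$

### D.2 Completing the Proof

Choose an even integer $h>2C+4$, and set

$$
\rho=2h^2+2h+2\beta(h+1)^2+1.
$$

Take $G$ from Proposition 1 with $r$ large, and let $n\ge16$ be the power of two with $\log k\le n<2\log k$. We use the hypotheses (5), with additive error

$$
\alpha=\theta\ge(2\log k)^{-h^2-2h}.
$$

The tolerance satisfies $\tau=(\alpha/\log k)^\beta\ge n^{-\beta(h+1)^2}$. By Proposition 2, distinct edges therefore have $|\langle z_e,z_{e'}\rangle|\le\tau^2/2$.

For $e=vw$ with $v$ on the left, let $p_e=q_v-y_e$ and $p'_e=q_w$. Suppose that some $\hat q$ satisfies (1) for both inputs. Then $\|\hat q-p_e\|_1\le2C\theta+\theta$ and $\|\hat q-q_w\|_1\le\theta$. The triangle inequality gives

$$
\|q_v-q_w\|_1\le(2C+4)\theta<h\theta,
$$

which contradicts Proposition 2. So the two inputs have no common correct output.

Suppose that a query $f$ detects $J\ge1$ edges, and choose signs $\epsilon_e$ with $\epsilon_e\langle f,z_e\rangle>\tau$ for these edges. By the Cauchy–Schwarz inequality,

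$$
\tau^2J^2\le\Big\|\sum_e\epsilon_ez_e\Big\|_2^2\le J+\tfrac12\tau^2J^2.
$$

Hence $J\le2/\tau^2$. Lemma 4 and (3) now give

$$
m\ge\frac{\tau^2}{12}\,k\,2^{\sqrt{(\log k)/L}}.
$$

The constant $L$ depends only on $C$ and $\beta$, and $1/\tau$ is at most a fixed power of $\log k$. The theorem follows for a sufficiently small $c>0$ and all sufficiently large $r$. ∎
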